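# Protecting whole measurement streams in resilient distributed online estimation over known digraphs: The exact privacy–accuracy exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies online estimation of a vector parameter over a fixed digraph with an unknown $F$-local set of Byzantine agents. Pure differential privacy must hold against an eavesdropper on all links and for an arbitrary change of an agent's whole measurement stream. The cumulative budget of agent $i$ at time $k$ is $\rho_i b(k)$, where $b$ tends to infinity with bounded increments. The graph, the measurement matrices and a noise variance bound are known, the noise is independent over time, and the attackers cannot foresee future random draws. Under a cut condition that is also necessary, we determine the best error exponent $\kappa$. For every $\mu<\kappa$, an algorithm attains error of order $\max\{k^{-1/2},e^{-\mu b(k)}\}$ in probability and converges in mean square and almost surely. No algorithm attains an exponent above $\kappa$. For $b(k)=\log(1+k)$, the rate $k^{-1/2}$ is attainable in probability if $\kappa>1/2$ and unattainable if $\kappa<1/2$. The algorithm is not computationally efficient.

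**KEYWORDS**
Byzantine attack, differential privacy, distributed online estimation, optimal privacy budget

## 1 | INTRODUCTION

In distributed online estimation (DOE), networked agents learn a common parameter from noisy local measurements and from their neighbors' messages. These messages expose the network to two threats. Byzantine agents can inject false information, and an eavesdropper can infer the measurements behind honest messages.

Resilience against the first threat has been obtained by trimming extreme values and by detecting attacks [2–4]. Mitra and Sundaram [5] gave a necessary cut condition and a sufficient condition called strong robustness.

Wang, Zhang and Liu [1] addressed both threats for a scalar parameter. Their algorithm loses at most $\epsilon$ in privacy for each measurement that is changed by at most $\delta$. Their main theorems assert mean square and almost sure convergence on $(2F+1)$-robust digraphs, and they left the optimal design of noise and budgets open. If all of an agent's measurements may change, their guarantee becomes $\epsilon k$ at time $k$. Later work achieves a finite cumulative budget when a single record is protected [6].

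Protection of all records of an agent is known as user-level privacy. It has been studied in the local model [7], under continual release [8], and with Byzantine clients and a trusted server [9]. The closest result is due to Kent, Berrett and Yu [10]. They consider $N$ identical fault-free users who each report once with budget $\epsilon$. With unlimited samples, the squared risk for a $d$-dimensional mean lies between two bounds of the form $\exp(-CN\min\{\epsilon,\epsilon^2\}/d)$, with different constants $C$. To our knowledge, the exact exponent has not been determined, and neither has its dependence on the graph, the sensors and the faults.

In this article, the exponent is determined for the error in probability and almost surely, on a fixed known network with growing budgets. Under the assumptions of Section 2, the contributions are as follows.

Compared with [1], the whole-stream privacy loss is reduced from $\epsilon k$ to $\rho_i b(k)$, and the change in the stream may be unbounded. Both modes of convergence hold however slowly $b$ grows, the parameter is a vector, and the per-measurement guarantee of [1] is retained. The graph assumption of [1] does not suffice against arbitrary attacks (Example 1), so it is replaced by a necessary and sufficient one.

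Compared with [10], the upper and lower exponents coincide. They do so for an estimate released at every step, with unequal sensors and budgets, on a digraph under attack. Whenever estimation is possible, Byzantine agents reduce the exponent no more than silent agents do.

The rate $k^{-1/2}$ has a sharp threshold at budgets proportional to $\log k$. The threshold is the boundary of an explicit polyhedron, which gives an asymptotic answer to the budget design question of [1] for whole streams.

Several tools are borrowed. The polyhedron is a counterpart of the Slepian–Wolf region [11] and of its Byzantine version by Kosut and Tong [12], with privacy budget in place of bit rate. The randomizer combines local hashing [13] with staircase noise [14]. Decoding over suffixes comes from tree codes and streaming source coding [15,16], testing a short list with a secret hash from network coding [17], and flooding along paths from Dolev [18]. The lower bound is a packing argument [19].

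Section 2 formulates the problem. Section 3 presents the algorithm, its analysis and the lower bound. Section 4 gives examples, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the maximum norm, balls are closed balls in this norm, and $[s,t]=\{s,\dots,t\}$ for integers $s\le t$. Logarithms are natural. We write $\rho(S)=\sum_{i\in S}\rho_i$ and $\rho_{\min}=\min_i\rho_i$.

## 2 | PRELIMINARIES

### 2.1 | Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed digraph on $\mathcal V=\{1,\dots,N\}$. Paths are directed and simple, and a single agent counts as a path. A path *avoids* $B$ if none of its agents lies in $B$. For $v\notin B$, let $R_v(B)$ be the set of agents that have a path to $v$ avoiding $B$.

A message is *flooded* by forwarding it for $N-1$ steps together with the list of agents it has visited. An agent accepts one message per list, and only if the list ends with the actual sender. Hence the message received along a path without faulty agents is genuine.

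### 2.2 | Observation model

At step $k\ge1$, agent $i$ measures
$$y_i(k)=H_i\theta^*+\omega_i(k),\qquad H_i\in\mathbb R^{m_i\times d},$$
where $\theta^*\in\mathbb R^d$ is unknown. It then exchanges messages and publishes an estimate $x_i(k)$. An *algorithm* is any causal randomized rule for doing so. The agents know $\mathcal G$, $F$ and all $H_i$, but no bound on $\theta^*$.

**Assumption A1.** The stacked noises $\omega(k)$ are independent over $k$, have zero mean, and satisfy $\mathbb E\|\omega(k)\|_2^2\le\sigma^2$ for a known $\sigma$.

For $T\subseteq\mathcal V$, let $K(T)=\bigcap_{i\in T}\ker H_i$, with $K(\emptyset)=\mathbb R^d$. By equivalence of norms, there are constants $L\ge1$ and $h$ such that, for all $x$, $T$ and $i$,
$$\operatorname{dist}(x,K(T))\le L\max_{j\in T}\|H_jx\|,\qquad \|H_ix\|\le h\|x\|.\tag{1}$$
A maximum over the empty set is read as zero.

### 2.3 | Fault/adversary model

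The faulty set $A$ is fixed, unknown and *$F$-local*: every agent outside $A$ has at most $F$ in-neighbors in $A$. Let $\mathfrak F_v$ be the family of $F$-local sets that do not contain $v$.

Faulty agents may collude and may send different messages to different neighbors. In the accuracy statements they may know $\theta^*$, all measurements, and all random draws made so far. They do not know future draws.

**Assumption A2.** $K(R_v(A\cup B))=\{0\}$ for all $v\in\mathcal V$ and all $A,B\in\mathfrak F_v$.

This is the pair-cut condition of [5], written for a constant parameter.

### 2.4 | Differential privacy

Let $Z(k)$ consist of all messages and all non-faulty estimates up to step $k$. In the privacy statements, the attackers learn about the measurements and the private draws only through this transcript. Fix weights $\rho_i>0$ and a function $b$.

**Definition 1** (Stream privacy). An algorithm is *$(\rho,b)$-private* if
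$$\mathbb P\{Z(k)\in\Upsilon\mid D\}\le e^{\rho_i b(k)}\,\mathbb P\{Z(k)\in\Upsilon\mid D'\}$$
for every $F$-local set, attack, non-faulty agent $i$, step $k$ and measurable set $\Upsilon$. Here $D$ and $D'$ are any two datasets that differ only in the measurements of agent $i$.

**Assumption A3.** $b(0)=0$, $0\le b(k+1)-b(k)\le1$, and $b(k)\to\infty$.

**Definition 2** (Network exponent).
$$\kappa=\min\frac{\rho(S)}{\dim K(R_v(A)\setminus S)},\tag{2}$$
where the minimum is over $v\in\mathcal V$, $A\in\mathfrak F_v$ and $S\subseteq R_v(A)$ such that the denominator is positive.

*Remark 1.* The denominator counts the directions that $v$ can learn only from the agents in $S$. Under Assumption A2 the set $S$ in (2) is nonempty, so $\kappa\ge\rho_{\min}/d$.

## 3 | MAIN RESULT

### 3.1 | Algorithm design

Each agent releases only noisy hashes of its rounded averages. A receiver decodes the hashes of many agents jointly, so the agents share the privacy cost.

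For $z\in\mathbb Z^m$ and $p,g>0$, let $I=[0,e^{-p}]$ be an arc of the circle $\mathbb T=\mathbb R/\mathbb Z$. Draw $w$ uniformly from $\mathbb T^m$. Independently, draw $\xi\in\mathbb T$ with density proportional to $e^{p+g}$ on $I$ and to $1$ elsewhere. Define the message
$$\Phi(z;p,g)=(w,\varphi),\qquad \varphi=\langle w,z\rangle+\xi \pmod 1 .$$
A lattice point $z'$ *matches* this message if $\varphi-\langle w,z'\rangle\in I$.

**Lemma 1.** *(i) For any two inputs, the densities of $\Phi$ differ by a factor of at most $e^{p+g}$. (ii) The input $z$ fails to match with probability at most $e^{-g}$. (iii) Each fixed $z'\ne z$ matches with probability $e^{-p}$.*

*Proof.* The density of $\xi$ takes two values whose ratio is $e^{p+g}$, which gives (i). Next, $\mathbb P\{\xi\notin I\}=(1-e^{-p})/(1-e^{-p}+e^{g})\le e^{-g}$. Finally, for $z'\neq z$, the variable $\langle w,z-z'\rangle$ is uniform on $\mathbb T$ and independent of $\xi$. ∎

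Choose a target exponent $\mu\in(0,\kappa)$ and per-measurement parameters $\epsilon,\delta>0$. Set
$$\eta=\frac{1-\mu/\kappa}{4},\qquad \alpha=\frac{\eta}{4d},\qquad c=\alpha\eta\rho_{\min},\qquad \tau=1+2Lh,\qquad L_1=L(\tau+1).$$
Let $q=C_0e^{-c\beta}$. The constant $C_0$ is supplied by the proofs of Lemmas 2 and 3 and depends only on $N$ and the $H_i$. Fix $\beta\ge2N+1$ so large that
$$3q^{1/6}\le e^{-c\beta/7}.\tag{3}$$

The algorithm runs in epochs $t=1,2,\dots$. With $\bar\sigma^2=\sigma^2+2(\delta/\epsilon)^2\sum_im_i$, define
$$r_t=e^{-\mu\beta t},\qquad \ell_t=\max\{2N,\lceil4\bar\sigma^2e^{\beta\rho(\mathcal V)}r_t^{-2}\rceil\},\qquad M_t=\ell_1+\dots+\ell_t,$$
$$k_t=\max\{M_t,\ \min\{k:b(k)\ge\beta t\}\}.$$
By Assumption A3, both terms in the last maximum increase by at least $2N$ from one epoch to the next. Hence $k_{t+1}\ge k_t+2N$.

Let $n_i(k)$ have independent $\mathrm{Lap}(0,\delta/\epsilon)$ entries. Let $\bar y_i(t)$ be the average of $y_i(k)+n_i(k)$ over $M_{t-1}<k\le M_t$, and let $z_i(t)$ be a nearest lattice point to $\bar y_i(t)/r_t$.

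A point $x$ *passes* a data message of agent $i$ from epoch $s$ if the message is matched by some lattice point $z'$ with $\|r_sz'-H_ix\|\le r_s$. It passes a check message if the same holds with $\tau r_s$ on the right. A missing or malformed message is never passed.

---

**Algorithm 1.** Epoch $t$ at a non-faulty agent $v$

**Transmit phase** (step $k_t$). Flood the *data message* $\Phi\big(z_v(t);(1-3\eta)\rho_v\beta,\ \eta\rho_v\beta\big)$.

**Receive phase** (step $k_t+N-1$). For each $B\in\mathfrak F_v$, use one fixed path avoiding $B$ from each agent of $R_v(B)$.

- A point $x$ *fails* an epoch if it does not pass all data messages of that epoch received along these paths.
- A point $x$ is *plausible* if $\|x\|\le t$ and, for every $s\in[1,t]$, it fails at most $\alpha(t-s+1)$ epochs of $[s,t]$.
- Let the *candidate* $\hat x_B(t)$ be a plausible point, or $0$ if there is none.

**Check phase** (step $k_t+N$). With fresh draws, flood the *check message* $\Phi\big(z_v(t);\eta\rho_v\beta,\ \eta\rho_v\beta\big)$.

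**Update phase** (step $k_t+2N-1$).

- Call $\hat x_B(t)$ *certified* if it passes the check messages received along all paths that avoid $B$.
- Let $Q_t$ be the ball of radius $L_1r_t$ around a certified candidate, or around $0$ if there is none.
- The *depth* of $x$ is the largest $s\in[0,t]$ such that, for every $1\le s'\le s$, the point $x$ lies in more than half of the balls $Q_{s'},\dots,Q_t$.
- Publish a point of maximal depth in $\{\|x\|\le t\}$, and keep it until the next update.

---

The initial estimate is $0$. Every choice above is made from a compact set, and we take its lexicographically smallest element.

### 3.2 | Privacy analysis

**Theorem 1.** *Under Assumptions A2 and A3, Algorithm 1 is $(\rho,b)$-private. Moreover, suppose that $D$ and $D'$ differ in $j$ measurements, each by at most $\delta$ in the $1$-norm. Then the privacy loss of $Z(k)$ is at most $\epsilon j$ for every $k$.*

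*Proof.* Condition on the Laplace noises. The stream of agent $i$ is used only in its own data and check messages. These are independent given the data, and they do not depend on anything the agent receives. By Lemma 1(i), the two messages of one epoch have a likelihood ratio of at most
$$e^{(1-2\eta)\rho_i\beta}\,e^{2\eta\rho_i\beta}=e^{\rho_i\beta}.$$
Epoch $t$ has started by step $k$ only if $\beta t\le b(k)$, so the total ratio is at most $e^{\rho_ib(k)}$. The transcript is obtained from these messages by a randomized map that does not involve the stream of $i$. This proves the first claim.

For the second claim, the data enter only through the sums $y_i(k)+n_i(k)$. The joint density of these sums changes by a factor of at most $e^{\epsilon j}$. ∎

### 3.3 | Convergence analysis

Throughout this subsection, Assumptions A1–A3 hold. Fix $\theta^*$, the faulty set $A$, an attack and an agent $v\notin A$, and write $R=R_v(A)$.

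Call epoch $t$ *accurate* if $\|\bar y_i(t)-H_i\theta^*\|\le r_t/2$ for all $i\in R$. In an accurate epoch,
$$\|r_tz_i(t)-H_i\theta^*\|\le r_t,\qquad i\in R.\tag{4}$$
These events are independent over $t$. By Chebyshev's inequality,
$$\mathbb P\{\text{epoch } t\text{ is inaccurate}\}\le\frac{4\bar\sigma^2}{\ell_tr_t^2}\le e^{-\beta\rho(\mathcal V)}.\tag{5}$$

The first lemma concerns the candidate that corresponds to the true faulty set.

**Lemma 2.** *There are events $E_{s,t}$, $1\le s\le t$, with the following properties.*

*(i) $\mathbb P(E_{s,t})\le q^{t-s+1}$, and events indexed by pairwise disjoint intervals are independent.*

*(ii) If $t\ge\|\theta^*\|$ and none of $E_{1,t},\dots,E_{t,t}$ occurs, then $\|\hat x_A(t)-\theta^*\|\le2Lr_t$.*

*Proof.* For $B=A$, all messages used in the receive phase are genuine. Put $m=t-s+1$ and define the shells
$$X_1=\{x:2Lr_1<\|x-\theta^*\|\le2t\},\qquad X_s=\{x:2Lr_s<\|x-\theta^*\|\le2Lr_{s-1}\}\quad(s\ge2).$$
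Let $E_{s,t}$ be the union of two events:

- $E'$: the point $\theta^*$ fails more than $\alpha m$ epochs of $[s,t]$;
- $E''$: some $x\in X_s$ fails at most $\alpha m$ epochs of $[s,t]$.

Both events depend only on the noises and draws that enter the data messages of epochs $s,\dots,t$. This gives the independence.

Under the hypothesis of (ii), $\theta^*$ is plausible, so $\hat x_A(t)$ is a plausible point within distance $2t$ of $\theta^*$. No plausible point lies in any of $X_1,\dots,X_t$, and (ii) follows.

It remains to bound the two probabilities. In the rest of this proof, $C$ denotes constants that depend only on $N$ and the $H_i$.

By (4), (5) and Lemma 1(ii), $\theta^*$ fails a given epoch with probability at most $(N+1)e^{-\eta\rho_{\min}\beta}$, independently over epochs. Hence
$$\mathbb P(E')\le2^m\big((N+1)e^{-\eta\rho_{\min}\beta}\big)^{\alpha m}\le(Ce^{-c\beta})^m.\tag{6}$$

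We bound $\mathbb P(E'')$ in three steps.

*Step 1: profiles.* For $x\in X_s$ and $u\in[s,t]$, let
$$S_u=\{i\in R:\|H_i(x-\theta^*)\|>2r_u\},\qquad d_u=\dim K(R\setminus S_u).$$
By (1),
$$\operatorname{dist}\big(x-\theta^*,K(R\setminus S_u)\big)\le2Lr_u<\|x-\theta^*\|.\tag{7}$$
Thus $d_u\ge1$, and (2) gives $\rho(S_u)\ge\kappa d_u$. Call $(S_u)_{u\in[s,t]}$ the *profile* of $x$. There are at most $2^{Nm}$ profiles. Fix one that occurs, and let $X$ be the set of points of $X_s$ that have it.

*Step 2: covering.* The set $X$ is covered by at most $C^m$ balls of radius $2Lr_{s-1}$. One ball suffices if $s\ge2$. If $s=1$, then $(2t)^d\le2^{dm}$ balls suffice, since $r_0=1$.

By (7), $X$ lies within distance $2Lr_u$ of an affine subspace of dimension $d_u$. The part of $X$ inside a ball of radius $2Lr_{u-1}$ is therefore covered by $Ce^{\mu\beta d_u}$ balls of radius $2Lr_u$. Applying this for $u=s,\dots,t$ covers $X$ by at most
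$$C^m\prod_{u=s}^te^{\mu\beta d_u}\tag{8}$$
balls of radius $2Lr_t$.

*Step 3: one ball.* Fix a ball $Q$ of this cover. For $i\in S_u$, let $W_{i,u}$ be the set of lattice points $z'$ such that $\|r_uz'-H_ix\|\le r_u$ for some $x\in X\cap Q$. This set is deterministic. It has at most $C$ elements, because $r_t\le r_u$.

Each $z'\in W_{i,u}$ satisfies $\|r_uz'-H_i\theta^*\|>r_u$. By (4), it differs from $z_i(u)$ if epoch $u$ is accurate.

If some point of $X\cap Q$ does not fail epoch $u$, then for every $i\in S_u$ an element of $W_{i,u}$ matches the data message of $i$. Given the inputs $z_i(u)$, these messages are independent. By (5) and Lemma 1(iii), the probability of these matches is at most
$$e^{-\beta\rho(\mathcal V)}+\prod_{i\in S_u}Ce^{-(1-3\eta)\rho_i\beta}\le Ce^{-(1-3\eta)\kappa\beta d_u}.\tag{9}$$
These events are independent over $u$.

Now take a union bound over the profiles, the balls in (8), and the at most $2^m$ sets $J\subseteq[s,t]$ of failed epochs with $|J|\le\alpha m$. Note that $(1-3\eta)\kappa-\mu=\eta\kappa$. By (8) and (9), each $u\notin J$ contributes a factor of at most $Ce^{-\eta\kappa\beta}$, and each $u\in J$ contributes at most $Ce^{\kappa\beta d}$. Since $\alpha(\eta+d)\le\eta/2$,
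$$\mathbb P(E'')\le C^me^{-\kappa\beta m(\eta-\alpha(\eta+d))}\le C^me^{-\eta\kappa\beta m/2}.$$
By Remark 1, $\eta\kappa/2\ge c$. Together with (6), this proves (i) for a sufficiently large $C_0$. ∎

The next lemma shows that false candidates are rarely certified. Call epoch $u$ *good* if $\theta^*\in Q_u$.

**Lemma 3.** *In any fixed window of $m$ consecutive epochs, the probability that at least $m/2$ are not good is at most $4q^{-\|\theta^*\|/3}e^{-c\beta m/7}$.*

*Proof.* Consider three kinds of defect of an epoch $u$:

- (a) $E_{u',u}$ occurs for some $u'\le u$.
- (b) The epoch is inaccurate.
- (c) For some $i\in R$, the genuine check message of $i$ is not matched by $z_i(u)$, or it is matched by some $z'\ne z_i(u)$ with $\|r_uz'-H_i\hat x_B(u)\|\le\tau r_u$ for some $B\in\mathfrak F_v$.

We first show that an epoch $u\ge\|\theta^*\|$ without defects is good. By Lemma 2, (1) and (4),
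$$\|r_uz_i(u)-H_i\hat x_A(u)\|\le(1+2Lh)r_u=\tau r_u,\qquad i\in R.$$
So $\hat x_A(u)$ passes all genuine check messages from $R$, and it is certified.

Conversely, let $\hat x_B(u)$ be any certified candidate. Every $i\in R_v(A\cup B)$ has a path to $v$ that avoids both sets, so $\hat x_B(u)$ passes the genuine check message of $i$. Since (c) is absent, the matching point is $z_i(u)$. Hence
$$\|H_i(\hat x_B(u)-\theta^*)\|\le(\tau+1)r_u,\qquad i\in R_v(A\cup B).$$
Assumption A2 and (1) give $\|\hat x_B(u)-\theta^*\|\le L_1r_u$, so the epoch is good.

Consequently, if $m/2$ epochs of the window are not good, one kind of defect occurs in at least $j=m/6-\|\theta^*\|/3$ of them. We may assume $j>0$, since otherwise the bound (10) below is trivial.

Defects (b) are independent and have probability at most $q$ by (5).

For (c), the candidates and the inputs $z_i(u)$ are fixed before the check messages are drawn, and the attackers cannot foresee these draws. For each $i$, at most $2^N(2\tau+1)^{m_i}$ lattice points are involved. By Lemma 1, the conditional probability of (c) given the past is at most $C_0e^{-\eta\rho_{\min}\beta}\le q$ for a sufficiently large $C_0$. Thus each of (b) and (c) occurs at least $j$ times with probability at most $2^mq^j$.

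For (a), take the last defective epoch $u$ of the window and an interval $[u',u]$ such that $E_{u',u}$ occurs. Repeat with the epochs of the window before $u'$. This produces disjoint intervals that cover all defects of kind (a) in the window.

Such a family is determined by two pieces of information. The first labels each epoch of the window as uncovered, a right endpoint, or otherwise covered. The second is the number $n\ge0$ of epochs by which the earliest interval extends before the window. If there are at least $j$ defects, the total length of the family is at least $j+n$. By Lemma 2(i), the probability is at most
$$3^m\sum_{n\ge0}q^{j+n}\le2\cdot3^mq^j.$$

Adding the three bounds gives
$$4\cdot3^mq^j=4q^{-\|\theta^*\|/3}(3q^{1/6})^m,\tag{10}$$
and (3) completes the proof. ∎

**Theorem 2.** *Suppose that Assumptions A1–A3 hold and $0<\mu<\kappa$. Let*
$$r(k)=\max\{k^{-1/2},e^{-\mu b(k)}\},\qquad \gamma=\frac{\rho_{\min}(1-\mu/\kappa)^2}{512\,d\,\mu}.$$
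*For every $\theta^*$, $F$-local set, attack and non-faulty agent $v$, Algorithm 1 satisfies*
$$\mathbb P\{\|x_v(k)-\theta^*\|>\lambda r(k)\}\le C\lambda^{-\gamma},\qquad k\ge1,\ \lambda\ge1.\tag{11}$$
*The constant $C$ does not depend on $k$, $\lambda$, the faulty set or the attack, and it is uniform for $\theta^*$ in bounded sets. Furthermore:*

*(i) $\|x_v(k)-\theta^*\|=O\big(r(k)[\log(1/r(k))]^{2/\gamma}\big)$ almost surely.*

*(ii) $\mathbb E\|x_v(k)-\theta^*\|^2\to0$. If $\gamma>2$, this expectation is $O(r(k)^2)$.*

*Proof.* Here $C$ may depend on all design parameters and on a bound for $\|\theta^*\|$. Note that $\gamma=c/(8\mu)$. Let $e_t$ be the norm of the error after epoch $t$, so that $e_t\le t+\|\theta^*\|$. We first prove
$$\mathbb P\{e_t>\lambda r_t\}\le C\lambda^{-\gamma}.\tag{12}$$
By enlarging $C$, we may assume $t\ge\max\{1,\|\theta^*\|\}$ and $\lambda\ge2L_1$.

Suppose that $\theta^*$ has depth at least $s\ge1$. Then so does the published point. Both lie in more than half of $Q_s,\dots,Q_t$, so they share one of these balls and $e_t\le2L_1r_s$. Summing Lemma 3 over the windows $[s',t]$ with $s'\le s$ gives
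$$\mathbb P\{e_t>2L_1r_s\}\le Ce^{-c\beta(t-s)/7},\qquad1\le s\le t.\tag{13}$$

Let $s\ge1$ be the smallest index with $2L_1r_s\le\lambda r_t$. If $s>1$, then $\lambda<2L_1e^{\mu\beta(t-s+1)}$, and (13) implies (12). If $s=1$, the probability in (12) is at most $Ce^{-c\beta t/7}$, and it is zero unless $\lambda\le2te^{\mu\beta t}$. In that range,
$$\lambda^{-\gamma}\ge(2t)^{-\gamma}e^{-c\beta t/8}\ge C^{-1}e^{-c\beta t/7}.$$
This proves (12).

Now let $t$ be the number of epochs completed by step $k$. Then $k<k_{t+1}+2N$. Hence either $k<M_{t+1}+2N\le Cr_t^{-2}$, or $b(k)\le\beta(t+1)+2N$ by Assumption A3. In both cases $r_t\le Cr(k)$, and (11) follows.

For (i), take $\lambda=t^{2/\gamma}$ in (12). The Borel–Cantelli lemma gives $e_t=O(t^{2/\gamma}r_t)$ almost surely. Since $\beta t\le b(k)$ and $M_t\le k$, we have $t=O(\log(1/r(k)))$.

For (ii), take $\lambda=r_t^{-1/2}$ in (12) to obtain
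$$\mathbb E e_t^2\le r_t+C(t+\|\theta^*\|)^2r_t^{\gamma/2}\to0.$$
If $\gamma>2$, integrating (11) gives the stated rate. ∎

*Remark 2.* Any budget satisfying Assumption A3, such as $b(k)=\log\log(k+e)$, gives both modes of convergence with the whole stream protected. The price is complexity. Flooding and the list of candidates can be at least exponential in $N$, and the constants are large.

### 3.4 | Optimality analysis

We now show that Assumption A2, the condition $b(k)\to\infty$ and the exponent $\kappa$ cannot be improved. Part (i) below is the argument of [5, Theorem 1], adapted to randomized algorithms. We write $\mathbb P_\theta$ for probability when $\theta^*=\theta$.

**Theorem 3.** *Fix any noise distribution satisfying Assumption A1.*

*(i) If Assumption A2 fails, no algorithm makes all non-faulty estimates converge in probability for every parameter, $F$-local set and attack.*

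*(ii) Suppose that Assumption A2 holds and $b$ is nonnegative and nondecreasing. Let $(v,A,S)$ attain the minimum in (2), and let the agents in $A$ be silent. Put $U=K(R_v(A)\setminus S)$ and $U_a=\{\psi\in U:\|\psi\|\le a\}$. For every $(\rho,b)$-private algorithm, all $\theta$ and $k$, and all $a,r>0$,*
$$\frac1{\operatorname{vol}U_a}\int_{U_a}\mathbb P_{\theta+\psi}\{\|x_v(k)-\theta-\psi\|\le r\}\,d\psi\le\Big(\frac{2re^{\kappa b(k)}}{a}\Big)^{\dim U}.\tag{14}$$
*Consequently, if $b$ is bounded, $x_v(k)$ cannot converge in probability for every parameter. Also, for every positive sequence $\lambda_k\to0$ and Lebesgue-almost every $\theta^*$,*
$$\liminf_{k\to\infty}\mathbb P_{\theta^*}\{\|x_v(k)-\theta^*\|\le\lambda_ke^{-\kappa b(k)}\}=0.\tag{15}$$

*Proof.* (i) Choose $v$, sets $A,B\in\mathfrak F_v$ and a nonzero $\psi\in K(R_v(A\cup B))$. Run two executions with the same noises and draws. The first has parameter $0$ and faulty set $A$. The second has parameter $\psi$ and faulty set $B$.

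Agents in $A\cap B$ are silent in both executions. Every other faulty agent sends what it sends in the other execution, where it is non-faulty. This is well defined by induction on the step, and the attackers can simulate it without future draws.

The agents of $R_v(A\cup B)$ have the same measurements in both executions. Their in-neighbors outside this set lie in $A\cup B$ and send the same messages in both. Thus $x_v(k)$ is the same in both executions, and it cannot converge to both $0$ and $\psi$.

(ii) Since $A$ is silent, the law of $x_v(k)$ depends only on the streams of $R_v(A)$. Fix the measurement noise and replace $\theta$ by $\theta+\psi$, where $\psi\in U$. Among those streams, only the ones in $S$ change. Apply Definition 1 to them one at a time, and then average over the noise. Since $\rho(S)=\kappa\dim U$,
$$\mathbb P_{\theta+\psi}\{x_v(k)\in\Upsilon\}\le e^{\kappa b(k)\dim U}\,\mathbb P_\theta\{x_v(k)\in\Upsilon\}.$$
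For any $x$, the set $\{\psi\in U:\|x-\theta-\psi\|\le r\}$ lies in a translate of $U_{2r}$. Take $\Upsilon$ to be the ball of radius $r$ around $\theta+\psi$ and integrate over $\psi$. Fubini's theorem gives (14).

If $b$ is bounded, a small fixed $r$ makes the right side of (14) at most $1/2$ for all $k$. Convergence for every parameter would make the left side tend to $1$, a contradiction.

Finally, take $r=\lambda_ke^{-\kappa b(k)}$. By Fatou's lemma, (15) holds at almost every point of $\theta+U_a$. Since $\theta$ is arbitrary, Fubini's theorem gives (15) almost everywhere in $\mathbb R^d$. ∎

*Remark 3.* The proof of (ii) uses only the privacy of the single estimate $x_v(k)$, so secure links would not improve $\kappa$. For small $a$, the compared datasets differ by at most $\delta$ in each measurement. Hence the lower bound also holds when changes are bounded as in [1], provided that they may occur at every step.

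**Corollary 1.** *Suppose that Assumptions A1 and A2 hold and $b(k)=\log(1+k)$.*

*(i) If $\kappa>1/2$, a $(\rho,b)$-private algorithm makes $\sqrt k\,(x_v(k)-\theta^*)$ bounded in probability, uniformly over attacks.*

*(ii) If $\kappa<1/2$, no such algorithm exists. The rate $k^{-\mu}$ is attainable, in probability and almost surely, for every $\mu<\kappa$ and for no $\mu>\kappa$.*

*(iii) If $\rho_{\min}\ge600d$, the mean square error $O(1/k)$ is attainable.*

*Proof.* For (i) and (iii), apply Theorems 1 and 2 with $\mu=1/2$. In (iii), Remark 1 gives $\kappa\ge600$, and hence $\gamma>2$. In (ii), attainability follows from Theorem 2 with an exponent strictly between $\mu$ and $\kappa$. For $\mu>\kappa$, including $\mu=1/2$, apply (15) with $\lambda_k=k^{-(\mu-\kappa)/2}$. ∎

*Remark 4.* The condition $\kappa\ge1/2$ is the linear system
$$\rho(S)\ge\tfrac12\dim K(R_v(A)\setminus S)\qquad\text{for all } v,\ A\in\mathfrak F_v,\ S\subseteq R_v(A).$$
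The infimum of any nonnegatively weighted total budget that permits the rate $k^{-1/2}$ is therefore the value of a linear program. This rate is the usual statistical limit for Gaussian noise, even without privacy or faults.

## 4 | EXAMPLES

**Example 1** (Robustness is not enough). Take the complete graph with $N=5$, $F=d=1$, $H_1=H_2=1$ and $H_3=H_4=H_5=0$. For any two disjoint nonempty sets of agents, one has at most two members, and these have at least three in-neighbors outside it. So the graph is $3$-robust.

The non-faulty agents are jointly observable for both $A=\{1\}$ and $B=\{2\}$, as required in [1]. However, $K(R_3(A\cup B))=\mathbb R$. By the proof of Theorem 3(i), every algorithm fails in one of these two cases under some attack. Thus Theorems 4 and 5 of [1] need an additional hypothesis when attacks are arbitrary.

**Example 2** (Sharing the cost). Take a complete graph with $N\ge2F+d$ and equal weights $\rho$. Let each $H_i$ be a single row, with any $d$ of the rows linearly independent. Then Assumption A2 holds, and
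$$\kappa=\min_{1\le j\le d}\frac{\rho\,(N-F-d+j)}{j}=\frac{\rho\,(N-F)}{d}.$$
The threshold budget per agent for the rate $k^{-1/2}$ is therefore
$$\frac{d}{2(N-F)}\log k,$$
compared with the whole-stream bound $\epsilon k$ of [1]. Feasibility depends on $N-2F$, whereas the privacy cost depends on $N-F$.

**Example 3** (Sensor geometry). Let $N=6$, $F=1$ and $d=2$ on a complete graph with equal weights. For the sensors of Example 2, the threshold is $\frac15\log k$. If instead three agents measure each coordinate, then $\kappa=2\rho$, and the threshold rises to $\frac14\log k$.

## 5 | CONCLUSION

This article has determined how accurately a known directed network can estimate a vector parameter under $F$-local Byzantine attacks when each agent's whole stream is protected. Under Assumptions A1–A3, and for attackers who cannot foresee future draws, the exact exponent is the ratio (2). Any unbounded budget suffices for mean square and almost sure convergence, and the rate $k^{-1/2}$ in probability has a sharp logarithmic threshold. Three questions are not settled here: the boundary case $\kappa=1/2$, the sharp budget constant for the mean square rate $O(1/k)$, and whether an efficient algorithm without knowledge of the graph can attain the same exponent.
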